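# SHORT PROOFS OF APPROXIMATION BOUNDS FOR MULTI-DIMENSIONAL VECTOR ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional vector assignment problem, $m$ sets of $n$ nonnegative integer vectors are to be arranged into $n$ tuples, and each tuple pays the cost of its component-wise maximum. Dokka, Crama and Spieksma proved that the sequential, heaviest-hub and multi-hub heuristics have approximation ratio $m/2$ for monotone submodular costs. They also gave a smaller ratio for the heaviest-first heuristic with additive costs, and showed that the additive problem is APX-hard for $m=3$ and binary vectors with two ones each. We give simpler proofs of these results. The ratio $m/2$ follows from one observation: any two steps of the sequential or heaviest-hub heuristic together cost at most the optimum. For additive costs, a similar inequality lowers the bound for the heaviest-first heuristic from $\frac{m+1}{2}-\frac14\ln(m-1)$ to $\frac{m+1}{3}$. APX-hardness follows from a reduction from vertex cover that preserves the optimum up to a known additive term.

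**Key words.** multi-dimensional assignment; worst-case analysis; submodularity; APX-hardness; wafer-to-wafer integration

**AMS subject classifications.** 90C27, 90C59

## 1. Introduction

### 1.1. The problem

Let $m\ge2$. An instance of the *multi-dimensional vector assignment problem* (MVA-$m$) consists of sets $V_1,\dots,V_m$, each holding $n$ vectors of $\mathbb Z_+^p$ (repetitions are allowed), and a cost function $c:\mathbb Z_+^p\to\mathbb R_+$. We write $\vee$ and $\wedge$ for the component-wise maximum and minimum. An *assignment* partitions the vectors into $n$ tuples, each having one member from every $V_i$. The tuple $(u^1,\dots,u^m)$ costs $c(u^1\vee\dots\vee u^m)$, and the cost $c(A)$ of an assignment $A$ is the total cost of its tuples. The same notation applies to assignments of only some of the sets. The least cost of an assignment of all $m$ sets is denoted by $\mathrm{OPT}$.

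The *wafer-to-wafer integration problem* (WWI-$m$) is the case of binary vectors with $c(u)=\sum_\ell u_\ell$.

### 1.2. Background and related work

The problem comes from the stacking of semiconductor wafers, where a one marks a defective die; see Reda, Smith and Smith [11]. For additive costs and $m=3$, Dokka et al. [7] proved NP-hardness, and obtained the ratios $3/2$ and $4/3$ for the sequential and heaviest-first heuristics.

The work closest to ours is that of Dokka, Crama and Spieksma [8], whose main results we prove again. Each of their three analyses of these heuristics is an induction on $m$, with two cases depending on the weight of one of the sets. Their hardness proof starts from perfect instances of bounded 3-dimensional matching, and estimates how many gadgets a near-optimal solution can damage. We take from [8] the heuristics, the tight example, and the view of a vector with two ones as a pair of coordinates. The estimates in our Lemma 3.1 also go back to [8, Section 3], and we prove them in full. Our contribution is the way these estimates are combined, together with a different reduction.

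Bougeret, Duvillié and Giroudeau [2] later studied binary vectors with at most a single one (in our convention). That case is APX-hard when $m$ is part of the input, but polynomial for fixed $m$. A reduction from vertex cover in which $m$ grows with the graph appears in [3]. For other problems, 3-edge-coloured graphs have served as the starting point of reductions in [4, 6]. The double subdivision of edges in Section 4 is due to Poljak [10].

### 1.3. Outline

Section 2 fixes the assumptions, recalls the heuristics and states the results. Section 3 proves the approximation ratios, and Section 4 proves APX-hardness. The only outside result that we rely on is the APX-hardness of vertex cover in graphs of maximum degree three.

## 2. Cost functions, heuristics and results

### 2.1. Cost functions

The function $c$ is

- *monotone* if $u\le v$ implies $c(u)\le c(v)$;
- *submodular* if $c(u\vee v)+c(u\wedge v)\le c(u)+c(v)$ for all $u,v$;
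- *additive* if $c(u)=\sum_\ell u_\ell$.

An additive function is monotone and submodular. The *weight* of $V_i$ is $w_i=\sum_{u\in V_i}c(u)$, and a set of largest weight is called *heaviest*.

### 2.2. The heuristics

The *sequential* heuristic starts with $H_1=V_1$. For $j=2,\dots,m$, it forms $H_j$ by matching the vectors of $V_j$ to the tuples of $H_{j-1}$ so that $c(H_j)$ is as small as possible. It returns $H_m$. The *heaviest-first* heuristic is the sequential heuristic for an order in which $V_1$ or $V_2$ is heaviest.

The *hub* heuristic with hub $V_h$ computes, for every $j\ne h$, a minimum-cost assignment $M_{hj}$ of the two sets $V_h,V_j$. Each vector of $V_h$ then forms a tuple with its $m-1$ partners. The *heaviest-hub* heuristic uses a heaviest set as its hub. The *multi-hub* heuristic tries every hub and keeps the best result.

Ties are broken arbitrarily. Each heuristic solves $O(m^2)$ bipartite assignment problems, so it runs in polynomial time whenever $c$ can be evaluated in polynomial time.

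### 2.3. Summary of results

The first theorem comprises Theorems 2.2 and 2.3 of [8].

**Theorem 2.1.** *For monotone submodular $c$, the sequential heuristic (in any order), the heaviest-hub heuristic and the multi-hub heuristic return assignments of cost at most $\frac m2\mathrm{OPT}$. For every $m\ge2$, this ratio is tight on binary vectors for each of them, and also for the heaviest-first heuristic.*

The second theorem strengthens Theorem 2.4 of [8].

**Theorem 2.2.** *For additive $c$, the heaviest-first heuristic returns an assignment of cost at most $\frac{m+1}{3}\mathrm{OPT}$.*

The sharpest form of the bound in [8] is $\frac12(m+1-h)$, where $h=1+\frac13+\dots+\frac1{2m-3}$. Since $\frac12\ln(m-1)\le h\le1+\frac{m-2}{3}$, we have
$$\frac{m+1}{3}\ \le\ \frac{m+1-h}{2}\ \le\ \frac{m+1}{2}-\frac14\ln(m-1),$$
and the first inequality is strict for $m\ge4$.

The third theorem is Theorem 2.6 of [8].

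**Theorem 2.3.** *WWI-3 is APX-hard, even when every vector has exactly two ones.*

We do not revisit the other results of [8]: the ratio $m$ for monotone subadditive costs, the bad instances for additive costs, and the algorithm for binary vectors of fixed dimension.

## 3. The approximation ratios

Throughout this section, $c$ is monotone and submodular. Fix an optimal assignment $A$, and let $c_{ij}$ be the cost of its restriction to $V_i$ and $V_j$. Monotonicity gives $c_{ij}\le\mathrm{OPT}$.

Consider a run of the sequential heuristic, or of the hub heuristic with hub $V_1$. Let $H_j$ be the restriction of its output to $V_1,\dots,V_j$, and define the *increments*
$$d_1=w_1,\qquad d_j=c(H_j)-c(H_{j-1})\quad(j\ge2).$$
The output costs $d_1+\dots+d_m$.

### 3.1. Monotone and submodular costs: two increments at a time

**Lemma 3.1.** *Both heuristics satisfy $d_j\le w_j$ for all $j$. The inequality*
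$$d_j\le c_{ij}-w_i \tag{3.1}$$
*holds for all $i<j$ for the sequential heuristic, and for $i=1<j$ for the hub heuristic.*

*Proof.* Let $x,y,z$ be vectors with $y\le x$. Apply submodularity to $x$ and $y\vee z$. Their maximum is $x\vee z$ and their minimum is at least $y$, so
$$c(x\vee z)-c(x)\ \le\ c(y\vee z)-c(y). \tag{3.2}$$
Taking $y=\mathbf 0$ shows that adding $z$ to a tuple raises its cost by at most $c(z)$. Hence $d_j\le w_j$.

Now let $i<j$, and let $M$ be an assignment of $V_i$ and $V_j$. Extend $H_{j-1}$ by adding, for each $(y,z)\in M$, the vector $z$ to the tuple that contains $y$. By (3.2), the cost rises by at most $c(M)-w_i$.

The sequential heuristic chooses a cheapest extension, so it does at least as well as the one obtained from the restriction of $A$, for which $c(M)=c_{ij}$. The hub heuristic makes exactly this extension with $i=1$ and $M=M_{1j}$, and $c(M_{1j})\le c_{1j}$. ∎

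*Proof of Theorem 2.1.* Let $i<j$. For the sequential heuristic, Lemma 3.1 gives $d_i\le w_i$ and $d_j\le\mathrm{OPT}-w_i$. The same two bounds hold for the hub heuristic with heaviest hub $V_1$, because $d_j\le\mathrm{OPT}-w_1\le\mathrm{OPT}-w_i$. Thus
$$d_i+d_j\le\mathrm{OPT}\qquad\text{for all } i<j. \tag{3.3}$$
Averaging over all pairs yields $d_1+\dots+d_m\le\frac m2\mathrm{OPT}$. The multi-hub heuristic obeys the same bound, since it tries a heaviest hub.

For tightness we use the example of [8]. Take $n=p=m$, let $V_i$ consist of the $i$th unit vector and $m-1$ zero vectors, and let $c(u)=\min(2,\sum_\ell u_\ell)$. This function is monotone, and it is submodular because $t\mapsto\min(2,t)$ is concave. Every set is heaviest. Putting all unit vectors in one tuple costs $2$. On the other hand, adding a new unit vector to a tuple that holds at most one raises its cost by exactly $1$. So each heuristic, with any order or hub, may break ties by keeping the unit vectors apart, at total cost $m$. ∎

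### 3.2. Additive costs: three increments at a time

*Proof of Theorem 2.2.* The first matching is symmetric in $V_1$ and $V_2$, so we may assume that $V_1$ is heaviest. Let $1<j<k$. By (3.1) and $w_1\ge w_k$,
$$d_j\le c_{1j}-w_1,\qquad d_k\le c_{jk}-w_j,\qquad d_k\le c_{1k}-w_k .$$
For nonnegative numbers $x,y,z$,
$$(x\vee y)+(y\vee z)+(x\vee z)-x-y-z=\max(x,y,z)-\min(x,y,z)\le\max(x,y,z).$$
Apply this in each coordinate of each tuple of $A$, with $x,y,z$ the entries coming from $V_1,V_j,V_k$. Summing shows that the three right-hand sides above total at most $\mathrm{OPT}$. Therefore
$$d_j+2d_k\le\mathrm{OPT}\qquad\text{for all } 1<j<k. \tag{3.4}$$
Now (3.3) and (3.4) give
$$3\sum_{j=1}^m d_j=2(d_1+d_2)+(d_1+d_m)+\sum_{j=2}^{m-1}(d_j+2d_{j+1})\le(m+1)\,\mathrm{OPT}.\qquad ∎$$

## 4. APX-hardness of WWI-3

We identify a binary vector with the set of coordinates in which it equals one. The cost of a triple is then the size of its union. So the cost of an assignment is found by counting, for each coordinate, the triples in which it occurs.

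Let $G=(U,E)$ be a graph whose edges are coloured $1,2,3$ so that edges sharing a vertex have different colours. Take the vertices of $G$ as coordinates, together with three coordinates $e,e',e''$ for each edge $e$. An edge $e=uv$ of colour $k$ supplies four vectors, with indices read modulo $3$:

- two *half-edges* $\{u,e\},\{v,e\}\in V_k$;
- two *tails* $\{e,e'\}\in V_{k+1}$ and $\{e',e''\}\in V_{k+2}$.

So far, $|V_k|$ equals $|E|$ plus the number of edges of colour $k$, which is at most $n:=|E|+|U|$. Fill each $V_k$ up to size $n$ with *dummies*, each consisting of two new coordinates of its own. If there are $D$ dummies in all, they contribute $2D$ to the cost of every assignment. Put $K=5|E|+2D$.

**Lemma 4.1.** *A vertex cover $C$ of $G$ yields an assignment of cost at most $K+|C|$. Conversely, from any assignment $A$ one can find, in polynomial time, a vertex cover $C$ with $K+|C|\le c(A)$.*

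*Proof.* Given $C$, reserve for each edge one half-edge at an end in $C$. The other half-edge and the two tails form a triple of cost $4$. Next form one group for each vertex, containing the reserved half-edges at that vertex. These lie in different sets $V_k$, because their edges have different colours. We now have $n$ groups (some possibly empty), and the dummies complete them to an assignment. Its cost is at most $4|E|+(|E|+|C|)+2D=K+|C|$.

Conversely, call a triple of $A$ *closed* if it consists of the two tails and a half-edge of one edge. Let $t$ be the number of closed triples, and let $C$ be the set of vertices that occur in some triple that is not closed. At most one half-edge of each edge lies in a closed triple, so $C$ is a vertex cover. We count the occurrences of the non-dummy coordinates.

- The vertices occur at least $t+|C|$ times in total, since every closed triple contains a vertex.
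- For each edge $e$, the coordinates $e,e',e''$ occur in at least $2,1,1$ triples respectively, since the two half-edges belong to the same set $V_k$. If all three bounds are attained, then $\{e,e'\}$ shares its triple with a half-edge of $e$ and with $\{e',e''\}$, so this triple is closed. Hence the edge coordinates occur at least $5|E|-t$ times in total.

Adding the dummies gives $c(A)\ge(t+|C|)+(5|E|-t)+2D=K+|C|$. ∎

*Proof of Theorem 2.3.* Alimonti and Kann [1] proved that minimum vertex cover is APX-hard on graphs of maximum degree three. Let $G_0$ be such a graph, with $q$ edges, no isolated vertices, and vertex cover number $\tau$.

Form $G=(U,E)$ by replacing each edge $uv$ with a path $u,a,b,v$ through two new vertices. Give the edges at each old vertex distinct colours, and give each middle edge $ab$ a colour different from those of its two neighbours. Now build the WWI-3 instance from $G$ as above. Each of its vectors has exactly two ones.

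A cover of $G_0$ extends to a cover of $G$ by adding one new vertex per path. Conversely, let $C$ cover $G$. Whenever a path has neither $u$ nor $v$ in $C$, it has both $a$ and $b$ in $C$, and we replace $a$ by $u$. Afterwards the old vertices in $C$ cover $G_0$. There are at most $|C|-q$ of them, since each path still has a new vertex in $C$.

With Lemma 4.1, this gives
$$\mathrm{OPT}=K+q+\tau,$$
and it turns any assignment of cost $\mathrm{OPT}+r$ into a cover of $G_0$ of size at most $\tau+r$, in polynomial time. Finally, $|U|\le4q$, $|E|=3q$ and $q\le3\tau$, so $\mathrm{OPT}\le6n\le126\,\tau$. A $(1+\epsilon)$-approximate assignment therefore yields a $(1+126\epsilon)$-approximate vertex cover. This is an L-reduction in the sense of [9], and hence an approximation-scheme-preserving reduction (see [5]). ∎

## 5. Conclusions

The ratio $m/2$ for monotone submodular costs comes down to inequality (3.3), which treats the sequential and hub heuristics together. For additive costs, inequality (3.4) gives the heaviest-first heuristic the ratio $(m+1)/3$. This is tight for $m=3$ by [7]. For large $m$, the lower bound in [8] is only of order $\sqrt m$, and we do not know the true order of growth.
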